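\documentclass[11pt]{article}

\usepackage{times,latexsym,amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\def\eps{\varepsilon}
\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\dist{\operatorname{dist}}
\def\op{o_{\mathrm{p}}}
\def\Op{O_{\mathrm{p}}}
\def\pto{\to_{\mathrm{p}}}
\def\fh{\hat{f}_n}
\def\ph{\hat{\varphi}_n}
\def\Ph{\hat{P}_n}
\def\Pe{\hat{P}_n^{\mathrm{emp}}}
\def\Cn{\mathcal{C}_n}
\def\EE{\mathcal{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}

\begin{document}

\title{On the tails of multivariate log-concave density estimators:\\
halfspace depth as effective sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We determine how far into the tails the maximum likelihood estimator $\fh$ of a log-concave density $f$ on $\R^d$ has vanishing relative error, for every $d$ and every $f$. Let $P$ be the underlying distribution and $D$ its halfspace depth. Then $\fh(x_n)/f(x_n)$ tends to one in probability if and only if $nD(x_n) \to \infty$. The convergence is uniform on the regions $\{D \ge b_n\}$ if and only if $n b_n / \log\bigl(P(D \le b_n)/b_n\bigr) \to \infty$, and in a local minimax sense no estimator reaches further. Moreover, the estimated conditional distribution, given a convex set of probability $\gg 1/n$, is consistent in total variation. These results rest on an exponential inequality for $\log(\fh/f)$ whose constants depend on the dimension only.

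\paragraph{AMS subject classification:}
62G07, 62G20, 62G32, 62H12, 52A22

\paragraph{Key words:}
Exponential inequalities, floating body, Macbeath region, ratio consistency, Tukey depth.

\section{Introduction}
\label{sec:Introduction}

Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ whose distribution $P$ has density $f = \exp(\varphi)$, with $\varphi : \R^d \to [-\infty,\infty)$ concave and upper semicontinuous. For $n \ge d+1$, the likelihood has almost surely a unique maximizer $\fh = \exp(\ph)$ among all such densities \citep{CSS}. The function $\ph$ is continuous and piecewise affine on the convex hull $\Cn$ of the sample, and it equals $-\infty$ elsewhere.

For $d \ge 2$, the theory of this maximum likelihood estimator (MLE) is mainly about absolute errors. Consistency is due to \citet{CS} and \citet{SD}. The worst-case squared Hellinger risk is $n^{-2/(d+1)}$ up to a logarithmic factor \citep{KS,KDR}, and it is smaller for special densities \citep{FGKS}. Such statements say little about the tails. A squared Hellinger distance of order $\delta$ is compatible with $\fh$ vanishing on a halfspace of probability $\delta$, whereas the sample reaches halfspaces of probability $1/n$.

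On the real line, \citet{MR} used the MLE for extreme value analysis, and \citet{RD} set out to explain its accuracy in the tails. Let $\rho_n := \log(n)/n$. If $f$ jumps at a finite endpoint of its support, the latter authors show that $\ph - \varphi$ tends to zero uniformly up to points with tail probability $\gg 1/n$. For unbounded support, they reach tail probabilities $\gg \rho_n$ under additional conditions on $\varphi'$, and they bound the underestimation of $\varphi$ relative to $1 + |\varphi|$. Their proofs use that the fitted and the empirical distribution function nearly agree at the kinks of $\ph$. No such relation is available for $d \ge 2$.

The present paper settles the question of ratio consistency in all dimensions, with no assumption beyond log-concavity. The role of the tail probability is taken by Tukey's halfspace depth,
\[
	D(x) = D_P(x) \ := \ \min \bigl\{ P(H) : H \ \text{a closed halfspace}, \ x \in H \bigr\} .
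\]
A sample of size about $1/D(x)$ is needed before $x$ lies in $\Cn$, that is, before $\fh(x) > 0$ \citep{HLO}. We show that a large multiple of this sample size already makes $\fh(x)/f(x)$ close to one. For uniform convergence on depth regions we find a necessary and sufficient condition. It involves the capacity function which \citet{Alexander} introduced for ratios of empirical and true probabilities, here for the class of halfspaces.

As in \citet{DR}, we work with perturbations of $\ph$; see \citet{Peng} for a recent multivariate use of this method in Lipschitz regression. The difficulty is that a perturbation which increases $\ph$ at one point may affect a large and non-convex region, and in the tails there is no preliminary consistency result to confine it. We show instead that underestimation at one point forces underestimation at a nearby point where it is statistically twice as significant. This cannot go on indefinitely. Our geometric tools are versions of Macbeath regions and cap coverings, see \citet{BL} for convex bodies and \citet{PafisB} and \citet{GP} for log-concave measures.

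Section~\ref{sec:Results} contains the main results. Section~\ref{sec:Auxiliary} develops the geometric and probabilistic tools, and the theorems are proved in Section~\ref{sec:Proofs}.

\section{Main results}
\label{sec:Results}

The dimension $d \ge 1$ is fixed, and $c, C$ denote positive constants which may change from line to line. Unless indicated otherwise, they depend on $d$ only. In particular, $f$ may vary with $n$ in the limit statements of the three theorems. We write $|A|$ for the volume of a set $A$ and $\Omega = \{D > 0\}$ for the interior of $\{f > 0\}$.

For $x \in \Omega$ and $\eps \in (0,1]$ let
\[
	M_\eps(x) \ := \ \Bigl\{ v \in \R^d : \varphi(x \pm v) \ge \varphi(x) - 1, \
		\frac{\varphi(x+v) + \varphi(x-v)}{2} \ge \varphi(x) - \eps \Bigr\}
\]
and $m_\eps(x) := f(x) |M_\eps(x)|$. On the convex set $x + M_\eps(x)$, the density is constant up to a factor $e$, and $\varphi$ is affine up to $2\eps$. If $P$ is uniform on a convex body, this set is the Macbeath region of $x$. Further, let
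\[
	\omega(\eps) \ := \ \begin{cases}
		\eps^2 & \text{if} \ d \le 2 , \\
		\eps^2 / \log^2(e/\eps) & \text{if} \ d = 3 , \\
		\eps^{(d+1)/2} & \text{if} \ d \ge 4 .
	\end{cases}
\]

\begin{Theorem}
\label{thm:local}
{\bf (a)} \ For all $n \ge d+1$, $x \in \Omega$ and $\eps \in (0,1]$,
\[
	\Pr \Bigl( \sup_{x + M_\eps(x)/2} |\ph - \varphi| > \eps \Bigr) \
	\le \ C \exp \bigl( - c \, n \, m_\eps(x) \, \omega(\eps) \bigr) ,
\]
and $m_\eps(x) \ge c \, \eps^d D(x)$.

\noindent
{\bf (b)} \ For any sequence $(x_n)_n$ in $\Omega$,
\[
	\fh(x_n)/f(x_n) \ \pto \ 1
	\quad\text{if and only if}\quad
	n D(x_n) \ \to \ \infty .
\]
\end{Theorem}

Thus $k_n := nD(x_n)$ acts as the sample size at $x_n$. If $k_n \to \infty$, part~(a) gives
\[
	\frac{\fh(x_n)}{f(x_n)} - 1 \ = \ \begin{cases}
		\Op \bigl( k_n^{-1/(d+2)} \bigr) & \text{if} \ d \le 2 , \\
		\Op \bigl( k_n^{-1/5} \log^{2/5} k_n \bigr) & \text{if} \ d = 3 , \\
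		\Op \bigl( k_n^{-2/(3d+1)} \bigr) & \text{if} \ d \ge 4 .
	\end{cases}
\]
No estimator achieves an exponent better than $1/(d+2)$ uniformly in $f$. Indeed, the densities proportional to $\exp(-\|y\|_2)$ and $\exp(-\max\{\|y\|_2,\eps\})$ have squared Hellinger distance $O(\eps^{d+2})$ and differ by order $\eps$ at the origin. We do not claim that the logarithm for $d = 3$ or the exponent for $d \ge 4$ is optimal. Where $\varphi$ is smooth, $m_\eps(x)$ is larger, and the rates improve accordingly.

For uniform statements, the relevant quantity is
\[
	N(b) \ := \ P(D \le b)/b .
\]
Since $\{D \le b\}$ is the union of all closed halfspaces of probability $b$, one may think of $N(b)$ as the number of essentially different tails at level $b$. Note that $2 \le N(b) \le 1/b$ for $0 < b \le 1/2$.

\begin{Theorem}
\label{thm:uniform}
{\bf (a)} \ For all $n \ge d+1$, $b \in (0,1/2]$ and $\eps \in (0,1]$,
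\[
	\Pr \Bigl( \sup_{\{D \ge b\}} |\ph - \varphi| > \eps \Bigr) \
	\le \ C N(b) \, \eps^{-d} \exp \bigl( - c \, n b \, \eps^d \omega(\eps) \bigr) .
\]

\noindent
{\bf (b)} \ For positive numbers $b_n \to 0$, the following statements are equivalent.
\begin{itemize}
\item[{\rm (i)}] $n b_n / \log N(b_n) \to \infty$.
\item[{\rm (ii)}] $\sup_{\{D \ge b_n\}} |\fh/f - 1| \pto 0$.
\item[{\rm (iii)}] There exist estimators $\tilde{f}_n$ such that for every $\eps > 0$,
\[
	\sup_Q \, Q^{\otimes n} \Bigl( \sup_{\{D_Q \ge b_n\}} |\tilde{f}_n/q - 1| > \eps \Bigr) \ \to \ 0 ,
\]
where $Q$ runs through all distributions with a log-concave density $q$ and total variation distance at most $b_n$ from $P$.
\end{itemize}
If these statements hold, one may take $\tilde{f}_n = \fh$ in {\rm (iii)}.
\end{Theorem}

In particular, $b_n/\rho_n \to \infty$ is always sufficient. The next examples show that the exact threshold depends on the geometry of $P$.

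\begin{Example}
For $d = 1$ we have $N \equiv 2$, so the condition is $n b_n \to \infty$ for every $f$. Hence the conclusion which \citet{RD} obtain at a jump of $f$ is true in general. For unbounded support, neither the factor $\log n$, nor the conditions on $\varphi'$, nor the division by $1 + |\varphi|$ is needed to bound $\ph - \varphi$.
\end{Example}

\begin{Example}
Let $d \ge 2$. If $P$ is uniform on a ball, then $N(b)$ is of order $b^{-(d-1)/(d+1)}$, and (i) means that $n b_n/\log n \to \infty$. If $P$ is uniform on a polytope, then $N(b)$ is of order $\log^{d-1}(1/b)$, see \citet{BL}, and (i) means that $n b_n/\log\log n \to \infty$.
\end{Example}

\begin{Example}
Let $P$ be standard Gaussian and $d \ge 2$. Then $D(x) = 1 - \Phi(\|x\|_2)$, and $N(b)$ is of order $\log^{(d-1)/2}(1/b)$. Consequently, $\sup_{\|x\|_2 \le r_n} |\fh(x)/f(x) - 1| \pto 0$ if and only if
\[
	2 \log n - \log\log n - 2 \log\log\log n - r_n^2 \ \to \ \infty .
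\]
Here $m_\eps(x) \ge c \eps^{d/2} D(x)$, so in the plane the pointwise relative error is $\Op(k_n^{-1/3})$.
\end{Example}

The theorems also control slopes. Let $p$ and $\hat{p}$ be supergradients of $\varphi$ and $\ph$ at $x$. If $|\ph - \varphi| \le \eps$ on $x + M_\eps(x)/2$, then $\hat{p}^\top v \ge \ph(x+v) - \ph(x) \ge p^\top v - 3\eps$ for $v \in M_\eps(x)/2$. Hence $|(\hat{p} - p)^\top v| \le 6\eps$ for all $v \in M_\eps(x)$.

Extreme value analysis is concerned with the probability of a rare event and with the distribution of the data given that event. The distribution $\Ph$ with density $\fh$ estimates both consistently, even if the event extends far beyond the sample.

\begin{Theorem}
\label{thm:conditional}
Let $G_n$ be closed convex sets such that $n P(G_n) \to \infty$. Then
\[
	\frac{1}{P(G_n)} \int_{G_n} \bigl| \fh(x) - f(x) \bigr| \, \d x \ \pto \ 0 .
\]
In particular, $\Ph(G_n)/P(G_n) \pto 1$, and the total variation distance between $\Ph(\cdot \,|\, G_n)$ and $P(\cdot \,|\, G_n)$ tends to zero in probability. For halfspaces $G_n$, the condition $nP(G_n) \to \infty$ is also necessary.
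\end{Theorem}

For instance, let $k \to \infty$ and $k/n \to 0$. In any given one-dimensional projection, the upper $(k/n)$-quantile of $\Ph$ then has true tail probability $(1 + \op(1)) k/n$. For $d=1$, such quantiles are the input of the tail index estimators of \citet{MR}.

\section{Auxiliary results}
\label{sec:Auxiliary}

Let $\Pe$ be the empirical distribution, and write $Qg := \int g \, \d Q$. On $\Omega$ we set
\[
	u \ := \ \ph - \varphi .
\]
Almost surely, $\Cn \subset \Omega$. With $\kappa := \max\{2, (d+1)/2\}$, the function $\omega$ satisfies $\omega(1) = 1$ and
\begin{equation}
\label{eq:omega}
	\lambda^\kappa \ \le \ \omega(\lambda\eps)/\omega(\eps) \ \le \ \lambda^{\kappa+2}
	\quad\text{for} \ 0 < \eps \le \lambda\eps \le 1 .
\end{equation}

\subsection{Perturbations of $\ph$}

If $\Delta$ is bounded on $\Cn$ and $\ph + \Delta$ is concave there, then
\begin{equation}
\label{eq:char}
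	\Pe \Delta \ \le \ \Ph \Delta .
\end{equation}
This well-known inequality \citep{DR,DSS} holds because $\Pe(\ph + t\Delta) - \log \int_{\Cn} \exp(\ph + t\Delta)$ is maximal over $t \in [0,1]$ at $t = 0$. To increase $\ph$, we lift one point of its graph and take the concave hull.

\begin{Proposition}
\label{prop:lift}
Let $x$ be an interior point of $\Cn$, let $s > 0$, and fix a norm on $\R^d$. For a unit vector $\theta$ let
\[
	p = p(\theta) \ := \ \max_{r > 0} \, \frac{\ph(x + r\theta) - \ph(x) - s}{r} ,
\]
and let $T = T(\theta)$ be the smallest maximizer. For $r \ge 0$ define
\[
	\psi(x + r\theta) := \ph(x) + s + pr , \qquad
	\Delta(x + r\theta) := \begin{cases}
		(\psi - \ph)(x + r\theta) & \text{if} \ r \le T , \\
		0 & \text{if} \ r > T .
	\end{cases}
\]
Then $r \mapsto \Delta(x + r\theta)$ is convex on $[0,T]$ and decreases from $s$ to $0$. The functions $\psi$, $\psi - \Delta$ and $\ph + \Delta$ are concave on $\R^d$.
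\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $a := \ph(x) + s$. The function $r \mapsto a + pr - \ph(x + r\theta)$ is convex on $\R$, nonnegative for $r > 0$, and equal to $s$ at $0$ and to $0$ at $T$. This proves the first claim and shows that the function is nonnegative on all of $\R$. Since the line $x + \R\theta$ meets the interior of $\Cn$, the Hahn--Banach theorem extends $x + r\theta \mapsto a + pr$ to an affine majorant of $\ph$. Conversely, an affine majorant $\ell$ of $\ph$ with $\ell(x) = a$ has slope at least $p$ in direction $\theta$. So $\psi$ is the infimum of these majorants, hence concave.

Let $\psi_+$ and $\psi_-$ be the infima of all affine majorants with $\ell(x) \ge a$ and $\ell(x) \le a$, respectively. They are concave, $\psi_\pm \le \psi$, and $\min(\psi_+,\psi_-) = \ph$. Every majorant is at least $\psi$ at $x + T\theta$. Thus on the ray $x + r\theta$ we have $\psi_+ = \psi$ for $r \le T$ and $\psi_- = \psi$ for $r \ge T$. It follows that $\psi_- = \ph$ for $r \le T$ and $\psi_+ = \ph$ for $r \ge T$. Hence $\psi_+ = \ph + \Delta$ and $\psi_- = \psi - \Delta$.
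\end{proof}

\subsection{Local geometry of log-concave functions}

A \emph{body} is a compact convex set $B = -B$ with nonempty interior, and $\|\cdot\|_B$ is the norm with unit ball $B$. We use two elementary facts:
\begin{gather}
\label{eq:tube}
	\bigl| B + [-v,v] \bigr| \ \ge \ (1 + \|v\|_B) |B| , \\
\label{eq:half}
	(x + B) \cap H \ \text{contains a translate of} \ B/2 \ \text{for any closed halfspace} \ H \ni x .
\end{gather}
For \eqref{eq:tube}, compare the chords parallel to $v$. For \eqref{eq:half}, take $x + (v + B)/2$, where $v \in B$ is extremal in the direction of the inner normal of $H$.

Let $\psi$ be concave and finite at $x$, and let $\delta \in (0,1]$. We call $\psi$ \emph{$\delta$-flat on $x + B$} if
\begin{equation}
\label{eq:flat}
	\psi(x + v) \ge \psi(x) - 1
	\quad\text{and}\quad
	\frac{\psi(x+v) + \psi(x-v)}{2} \ge \psi(x) - \delta
	\quad\text{for all} \ v \in B .
\end{equation}
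For $\psi = \varphi$ this means that $B \subset M_\delta(x)$. A \emph{tangent} of $\psi$ at $x$ is an affine function $\ell \ge \psi$ with $\ell(x) = \psi(x)$. Concavity gives the following three properties, which are used throughout.
\begin{itemize}
\item[(F1)] If $\psi$ is $\delta$-flat on $x + B$ with tangent $\ell$ at $x$, then $|\ell(x+v) - \psi(x)| \le \|v\|_B$ for all $v$. On $x + B$ we have $\ell - 2\delta \le \psi \le \ell$ and $|\psi - \psi(x)| \le 1$.
\item[(F2)] If \eqref{eq:flat} holds with constants $(a_1,a_2)$ in place of $(1,\delta)$, then it holds for $\lambda B$ with $(\lambda a_1, \lambda a_2)$, for any $\lambda \in (0,1]$.
\item[(F3)] If $\psi$ is $\delta$-flat on $x + B$, $0 < \lambda \le 1/2$ and $y \in x + (1 - 2\lambda)B$, then $\psi$ is $\delta$-flat on $y + \lambda B$. (By (F1), the constants on $y + 2\lambda B$ are $(2,2\delta)$.)
\end{itemize}

A \emph{box} is a triple $\beta = (x,B,a)$ consisting of a point, a body and a height $a > 0$. Its mass and its envelope are
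\[
	|\beta| \ := \ a |B| , \qquad E_\beta(y) \ := \ a \exp(-\|y - x\|_B) ,
\]
so $\int E_\beta = d! \, |\beta|$. The box \emph{lies under} a function $q$ if $q \ge a$ on $x + B$. For $\beta' = (x',B',a')$ let $\dist(\beta,\beta') := \log R$, where $R \ge 1$ is minimal such that
\[
	x + B \subset x' + RB' , \quad x' + B' \subset x + RB , \quad 1/R \le a/a' \le R .
\]
The first inclusion implies $B \subset RB'$ and thus $x + tB \subset x' + tRB'$ for $t \ge 1$. Hence $\dist$ is a metric. Moreover, $\dist(\beta,\beta') \le \log R$ implies that
\begin{equation}
\label{eq:enlarge}
	E_\beta \ \le \ E_{(x',RB',eRa')}
	\quad\text{and}\quad
	1 + \|y - x\|_B \ \le \ 2R^2 \bigl( 1 + \|y - x'\|_{RB'} \bigr) .
\end{equation}

The next result says that a long segment on which $f$ does not decay carries a box of large mass.

\begin{Proposition}
\label{prop:segment}
Let $\varphi$ be $\delta$-flat on $x + B$. Let $\Gamma \ge 0$, $L \le \|z - x\|_B \le 2L$ and $\varphi(z) \ge \varphi(x) - \Gamma$. Set $y := (x+z)/2$ and $\sigma := \varphi(y) - (\varphi(x) + \varphi(z))/2$. Then there is a body $B'$ such that $\varphi$ is $\min\{1, \delta/4 + \sigma\}$-flat on $y + B'$, and the boxes $\beta = (x,B,f(x))$ and $\beta' = (y,B',f(y))$ satisfy
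\[
	|\beta'| \ \ge \ c_\Gamma L |\beta| , \qquad \dist(\beta,\beta') \ \le \ C_{\Gamma,L} .
\]
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
Let $x = 0$, and let $\ell_0$ be the linear part of a tangent at $0$. By (F1), $h := \varphi(z) - \varphi(0)$ lies in $[-\Gamma,2L]$, and $0 \le \sigma \le L + \Gamma$. For $v \in B$ and $|t| \le 1/4$,
\[
	y + tz + v/4 \ = \ (1/2 + t) z + (1/2 - t) \frac{v}{2 - 4t} ,
\]
and $v/(2 - 4t) \in B$. Hence
\[
	\varphi(y + tz + v/4) \ \ge \ \varphi(y) - \sigma - 2\delta + th + \ell_0(v)/4 .
\]
The last two terms are odd in $(t,v)$. By (F2), the asserted flatness holds for $B' := (B + [-z,z])/R$ with $R := 32 (1 + \sigma + |h|)$. By \eqref{eq:tube}, $|\beta'|/|\beta| \ge e^{\sigma + h/2} R^{-d} L \ge c_\Gamma L$. The bound on the distance follows from $B/R \subset B' \subset (1 + 2L)B$ and the bounds on $h$ and $\sigma$.
\end{proof}

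\begin{Proposition}
\label{prop:box}
Let $q$ be log-concave and upper semicontinuous with $\pi := \int q \in (0,\infty)$.

\noindent
{\bf (a)} \ There is a box $\beta(q) = (z,K,a)$, where $z$ is the barycenter of $q$, such that $c\pi \le |\beta(q)| \le C\pi$, $q \le E_{\beta(q)}$, and $(z,cK,ca)$ lies under $q$.

\noindent
{\bf (b)} \ If a box $\beta$ lies under $q$, then $\dist(\beta,\beta(q)) \le C \log(e\pi/|\beta|)$.

\noindent
{\bf (c)} \ For all $x \in \Omega$ we have $c \, m_1(x) \le D(x) \le C m_1(x)$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
A log-concave density with mean zero and identity covariance is at least $c$ on the Euclidean ball of radius $1/9$ \citep[Theorem~5.14]{LV} and at most $C \exp(-c\|y\|_2)$ everywhere \citep{KS}. Part~(a) follows by an affine transformation.

For part~(b), let $\beta = (x,B,a')$, $t := \pi/|\beta| \ge 1$ and $R := 1 + \max_{y \in x + B} \|y - z\|_K$. Then $B \subset RK$ and
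\[
	e^{R-1} \ \le \ a/a' \ \le \ C t |B|/|K| \ \le \ C t R^d .
\]
Thus $R \le Ct$, $1 \le a/a' \le Ct^{d+1}$ and $|K| \le Ct|B|$. For $v \in K$ we have $B + [-v,v] \subset 2RK$, so $\|v\|_B \le C t^{d+1}$ by \eqref{eq:tube}. Hence $x + B \subset z + RK$ and $z + K \subset x + RK \subset x + Ct^{d+2}B$.

In part~(c), the lower bound holds since a halfspace containing $x$ contains half of $x + M_1(x)$. For the upper bound we use exponential tilting, as in comparisons of depth and Cram\'er transform, see e.g.\ \citet{PafisA}. Let $x = 0$. The function $\theta \mapsto \int e^{\theta^\top y} f(y) \, \d y$ is lower semicontinuous, and it tends to infinity with $\|\theta\|_2$ because $0 \in \Omega$. Let $\theta$ be a minimizer and $q(y) := e^{\theta^\top y} f(y)$. By (a), the function is finite near $\theta$, so its gradient vanishes at $\theta$. Thus $\beta(q) = (0,K,a)$ and $ca \le f(0) \le a$.

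Let $V := \{y \in K : |\theta^\top y| \le 1\}$. If $\theta^\top y \ge 0$, then $f(y) \le a \exp(-\|y\|_K - |\theta^\top y|) \le a \exp(-\|y\|_V)$. Hence $D(0) \le d! \, a|V|$. On the other hand, $f \ge cf(0)$ on $cV$. By (F2), $M_1(0)$ contains a constant multiple of $V$, so $m_1(0) \ge ca|V|$.
\end{proof}

We also need covering and packing properties of the tails. Part~(a) below was proved by \citet{GP} with explicit constants. Parts~(b) and (c) are variants of the economic cap covering theorem \citep{BL,PafisB}. We include short proofs of the forms needed here.

\begin{Proposition}
\label{prop:cover}
Let $0 < b \le 1/2$ and $0 < \eta < 1$.

\noindent
{\bf (a)} \ $P(D \le 2b) \le C P(D \le b)$.

\noindent
{\bf (b)} \ The set $\{b \le D \le 2b\}$ is covered by at most $CN(b)$ sets $x_i + M_1(x_i)/2$ with $D(x_i) \ge b$.

\noindent
{\bf (c)} \ There are at least $c \eta^C N(b)$ closed halfspaces $H_i$ with $P(H_i) = b$ and $P(H_i \cap H_j) \le \eta b$ for $i \ne j$.
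\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $U(x) := x + M_1(x)/40$. For $w \in U(x)$, two applications of (F3) give $M_1(x)/4 \subset M_1(w) \subset 4M_1(x)$. So if $U(x)$ and $U(y)$ intersect, then $M_1(y) \subset 16 M_1(x)$ and $y \in x + M_1(x)/2$. Given $A \subset \Omega$, choose a maximal family of points $x_i \in A$ with disjoint sets $U(x_i)$. It is countable, and the sets $x_i + M_1(x_i)/2$ cover $A$.

Let $h$ be affine with $h(x) = 0$, $P(h \ge 0) = D(x)$ and $\max_{U(x)} h = 1$. Both $U(x) \cap \{0 \le h \le 1/2\}$ and $U(x) \cap \{h \ge 1/2\}$ contain a translate of $M_1(x)/160$. By Proposition~\ref{prop:box}~(c), both have probability at least $c_0 D(x)$ for some $c_0 = c_0(d) > 0$. In particular, $D \le (1 - c_0) D(x)$ on the second set. If $D \le t$ on $A$, we conclude that
\[
	P(A) \ \le \ C \sum_i D(x_i) \ \le \ C P \bigl( D \le (1 - c_0) t \bigr) .
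\]
Taking $A = \{0 < D \le t\}$ and iterating gives (a). Then $A = \{b \le D \le 2b\}$ gives (b).

As to (c), let $H, H'$ be halfspaces of probability $b$ with $P(H \cap H') > \eta b$. By Proposition~\ref{prop:box}~(a), a box of mass at least $c\eta b$ lies under $f 1_{H \cap H'}$. By part~(b) of that proposition, $\dist(\beta(f1_H), \beta(f1_{H'})) \le C\log(e/\eta)$. For fixed $H'$, it follows from \eqref{eq:enlarge} that all these functions $f1_H$ are bounded by one envelope with integral at most $C\eta^{-C} b$. So all these halfspaces $H$ are contained in one set of probability at most $C\eta^{-C}b$. Now choose $H_1, H_2, \ldots$ greedily. If the procedure stops after $k$ steps, then $P(D \le b) \le k C \eta^{-C} b$.
\end{proof}

\subsection{Exponential and maximal inequalities for $\Pe$}

A function $g$ is a \emph{test function} for $\beta = (x,B,a)$ if $f \le E_\beta$ on $\{g \ne 0\}$ and $g = g_1 - g_2$, where all sets $\{g_i \ge t\}$ are closed and convex and $|g_i| \le 1 + \|\cdot - x\|_B$.

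We fix a reference box $\beta_0$ and a number $\tau \ge 1$, and define the \emph{strength} of a box as
\[
	S(\beta) \ := \ \frac{n |\beta|}{\tau + \dist(\beta,\beta_0)} .
\]
The triangle inequality gives
\begin{equation}
\label{eq:strength}
	S(\beta') \ \ge \ S(\beta) \, \frac{|\beta'|/|\beta|}{1 + \dist(\beta,\beta')} .
\end{equation}
In particular, boxes at bounded distance have comparable strength.

\begin{Proposition}
\label{prop:event}
There are a constant $C_0 = C_0(d)$ and an event $\EE$ with $\Pr(\EE) \ge 1 - e^{-\tau}$ on which
\[
	\bigl| (\Pe - P) g \bigr| \ \le \ \eta |\beta|
\]
for all boxes $\beta$, all $\eta \in (0,1]$ with $S(\beta) \omega(\eta) \ge C_0$, and all test functions $g$ for $\beta$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:event}]
First consider a fixed box $\beta = (x,B,a)$ with mass $\pi$. Let $\mu := \Pe - P$ and
\begin{gather*}
	U_j := \{f \le E_\beta\} \cap \{ j-1 \le \|\cdot - x\|_B < j \} , \\
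	Z_j := \sup_G |\mu(G \cap U_j)| , \qquad
	Z(\beta) := 4 \sum_{j \ge 1} (1+j) Z_j .
\end{gather*}
Here $G$ runs through all compact convex sets; rational polytopes suffice, so $Z_j$ is measurable. On $U_j$, a test function equals $\int_{-1-j}^{1+j} (1_{[g_1 \ge t]} - 1_{[g_2 \ge t]}) \, \d t$. Thus $|\mu g| \le Z(\beta)$.

We bound $\Ex Z_j$ by chaining, as in \citet{KDR}. For $i \ge 1$, the convex subsets $G$ of $x + jB$ admit brackets $G_i^- \subset G \subset G_i^+$ with $|G_i^+ \setminus G_i^-| \le 2^{-i} |jB|$, taken from a list of at most $e^{\Lambda_i}$ pairs. Here $\Lambda_i = C 2^{i(d-1)/2}$ for $d \ge 2$ (\citealp{Bronshtein}; \citealp[Section~8.4]{Dudley}) and $\Lambda_i = Ci$ for $d = 1$. We intersect all sets with $U_j$ and put $G_0^- := \emptyset$. The brackets then have probability at most $2^{-i}\pi_j$, where $\pi_j := j^d e^{1-j} \pi$, and for any $I \ge 1$,
\[
	|\mu(G)| \ \le \ \sum_{i=1}^I \bigl| \mu(G_i^-) - \mu(G_{i-1}^-) \bigr|
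		+ \bigl| \mu(G_I^+ \setminus G_I^-) \bigr| + 2^{-I}\pi_j .
\]
Bernstein's inequality for finite maxima yields
\[
	\Ex Z_j \ \le \ 2^{-I}\pi_j + C \sum_{i=1}^I \Bigl( \sqrt{2^{-i}\pi_j \Lambda_i/n} + \Lambda_i/n \Bigr) .
\]
Let $\nu(k) := k^{-1/\kappa}$ if $d \ne 3$ and $\nu(k) := k^{-1/2}\log(e+k)$ if $d = 3$. For $n\pi_j \ge 1$ we take $2^I$ of order $(n\pi_j)^{1/\kappa}$ and obtain $\Ex Z_j \le C\pi_j \nu(n\pi_j)$. For $n\pi_j < 1$ this follows from $\Ex Z_j \le 2\pi_j$. Since $\pi_j \nu(n\pi_j) \le C (\pi_j/\pi)^{1/2} \pi \nu(n\pi)$, summation gives
\begin{equation}
\label{eq:mean}
	\Ex Z(\beta) \ \le \ C \pi \nu(n\pi) .
\end{equation}
This is at most $\eta\pi/2$ as soon as $n\pi\omega(\eta)$ exceeds a suitable constant.

For the deviations we use the martingale method of \citet{Yurinskii}. Replacing $X_i$ by $X_i'$ changes $nZ(\beta)$ by at most $F(X_i) + F(X_i')$, where $F := 4(2 + \|\cdot - x\|_B) 1_{[f \le E_\beta]}$. Let $Y_i$ be the increments of the Doob martingale of $nZ(\beta)$. By Jensen's inequality and symmetrization, for $0 \le \lambda \le 1/16$,
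\[
	\Ex \bigl( e^{\lambda Y_i} \,|\, X_1,\ldots,X_{i-1} \bigr) \
	\le \ P \cosh(2\lambda F) \
	\le \ 1 + 2\lambda^2 P(F^2 e^{2\lambda F}) \
	\le \ \exp(C\lambda^2\pi) .
\]
Markov's inequality with $\lambda = c\eta$ now shows that
\begin{equation}
\label{eq:fixed}
	\Pr \bigl( Z(\beta) > \eta |\beta| \bigr) \ \le \ \exp \bigl( - c n|\beta|\omega(\eta) \bigr)
	\quad\text{if} \ n|\beta|\omega(\eta) \ge C .
\end{equation}

It remains to let $\beta$ vary. There is a constant $R = R(d)$ such that for each $j \ge 1$, the boxes within distance $j$ of $\beta_0$ have a $(\log R)$-net $\mathcal{N}_j$ with at most $e^{Cj}$ elements. To see this, use John's theorem to choose affine coordinates in which $\beta_0$ is centered at $0$ and its body is comparable to the Euclidean unit ball. The body of $\beta = (x,B,a)$ is then comparable to the image of that ball under a matrix $A$ with $\|A\|, \|A^{-1}\| \le Ce^j$. Round the entries of $x$ and $A$ to multiples of $ce^{-j}$, and round $\log a$ to an integer.

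For $(x',B',a') \in \mathcal{N}_j$ let $\beta'' := (x',RB',eRa')$, and let $\eta'' \in (0,1]$ solve $n|\beta''|\omega(\eta'') = C'(\tau + j)$, if a solution exists. Let $\EE$ be the event that $Z(\beta'') \le \eta''|\beta''|$ in all these cases. For large $C'$, \eqref{eq:fixed} gives $\Pr(\EE) \ge 1 - e^{-\tau}$.

Given $\beta$, $\eta$ and $g$, take $j := \lfloor \dist(\beta,\beta_0) \rfloor + 1$ and a member of $\mathcal{N}_j$ within distance $\log R$ of $\beta$. By \eqref{eq:enlarge}, $g/(2R^2)$ is a test function for $\beta''$, and $|\beta| \le |\beta''| \le C|\beta|$. If $C_0$ is large, then by \eqref{eq:omega} the number $\eta''$ exists and satisfies $2R^2\eta''|\beta''| \le \eta|\beta|$.
\end{proof}

We note two consequences. If $\varphi$ is $1$-flat on $x + B$, the indicator of a closed convex set $G \subset x + B$ is a test function for $(x,B,e^2f(x))$, and $P(G) \ge f(x)|G|/e$. Hence, on $\EE$,
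\begin{equation}
\label{eq:counts}
	\Pe(G) \ \ge \ f(x)|G|/6
	\quad\text{if} \ |G| \ge \lambda|B| \ \text{and} \ S(x,B,f(x)) \ge C_\lambda .
\end{equation}
Secondly, since $D \le 1/2$,
\begin{equation}
\label{eq:outside}
	\Pr(x \notin \Cn) \ \ge \ (1 - D(x))^n \ \ge \ 4^{-nD(x)} .
\end{equation}
So \eqref{eq:mean} with $\beta = \beta(f)$ gives $P(D \le 1/n)/4 \le \Ex (\Pe - P)(\Cn) \le C\nu(n)$. With $Q$ running through all distributions with a log-concave density, it follows that
\begin{equation}
\label{eq:wet}
	W(\eta) \ := \ \sup_Q \, Q(D_Q \le \eta) \ \to \ 0 \quad\text{as} \ \eta \downarrow 0 .
\end{equation}

\subsection{Over- and underestimation}

Throughout this subsection we assume that $\EE$ occurs. All arguments are deterministic.

\begin{Proposition}
\label{prop:over}
There is a constant $C_1 = C_1(d)$ with the following properties. Let $\beta = (x,B,a)$ and $\delta \in (0,1]$ satisfy $S(\beta)\omega(\delta) \ge C_1$.

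\noindent
{\bf (a)} \ If $\beta$ lies under $\fh$, there is no affine $\ell \ge \varphi$ such that $\ph > \ell + \delta$ on $x + B$.

\noindent
{\bf (b)} \ If $a = \fh(x)$ and $\ph$ is $\delta$-flat on $x + B$, then $u(x) \le 3\delta$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Suppose that $\ell$ as in (a) exists. Let $w := \ph - \ell - \delta$, $q := \fh 1_{[w \ge 0]}$ and $\beta' := \beta(q) = (z,K,a')$. Since $\beta$ lies under $q$, Proposition~\ref{prop:box} and \eqref{eq:strength} give $S(\beta') \ge cS(\beta)$.

The concave function $w$ is nonnegative on $z + cK$. Hence $w \le w(z)(1 + \|\cdot - z\|_K/c)$, in particular $w(z) > 0$, and $w \ge w(z)/2$ on $z + cK/2$. On $\{w \ge 0\}$ we have $f \le e^{-\delta}\fh \le E_{\beta'}$. Therefore $g := c w^+/w(z)$ is a test function for $\beta'$, with $\Ph g \ge c|\beta'|$ and $Pg \le e^{-\delta}\Ph g$. The function $\ph - w^+ = \min(\ph, \ell + \delta)$ is concave, so $\Ph g \le \Pe g$ by \eqref{eq:char}. Altogether,
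\[
	(\Pe - P) g \ \ge \ (1 - e^{-\delta}) \Ph g \ \ge \ c\delta|\beta'| .
\]
For large $C_1$ this contradicts Proposition~\ref{prop:event} with $\eta = c\delta/2$.

As to (b), let $\ell$ and $\hat{\ell}$ be tangents of $\varphi$ and $\ph$ at $x$. If $u(x) > 3\delta$, then $\hat{\ell} - \ell > 3\delta$ on a closed halfspace containing $x$. By (F1) and \eqref{eq:half}, $\ph > \ell + \delta$ and $\fh \ge a/e$ on a translate of $B/2$ within $x + B$. After increasing $C_1$, this contradicts (a).
\end{proof}

We turn to underestimation. A pair $(\beta,\delta)$ with $\beta = (x,B,f(x))$ and $\delta \in (0,1]$ is called \emph{deficient} if $\varphi$ is $\delta$-flat on $x + B$ and $u(x) \le -\delta$. Its \emph{weight} is $|\beta|\omega(\delta)$. The next two propositions turn a deficient pair into a nearby one of larger weight. The first treats the case that $\ph$ is flat too.

\begin{Proposition}
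\label{prop:flat}
For $A, \Gamma \ge 1$ there is a constant $C_2 = C_2(d,A,\Gamma)$ with the following property. Let $(\beta,\delta)$ be deficient, $\beta = (x,B,f(x))$. Suppose that $\ph$ is $\delta$-flat on $x + B$, $u(x) \ge -\Gamma$ and $S(\beta)\omega(\delta) \ge C_2$. Then there is a deficient pair $(\beta',\delta')$ with weight at least $A|\beta|\omega(\delta)$ and $\dist(\beta,\beta') \le C_2$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $x = 0$ and $\|\cdot\| := \|\cdot\|_B$. Fix $L \ge 2$ such that Proposition~\ref{prop:segment}, with $\Gamma + 2$ in place of $\Gamma$, gives $|\beta'| \ge 4^{\kappa+2}A|\beta|$. We shall choose $\lambda \in (0,1/8]$ small, depending on $d$ and $L$, and finally $C_2$ large. Apply Proposition~\ref{prop:lift} at $0$ with $s := \lambda\delta$. For a unit vector $\theta$, flatness gives $|p| \le 2$, and
\begin{equation}
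\label{eq:ray}
	\ph(0) + pr \ \le \ \ph(r\theta) \ \le \ \ph(0) + pr + s
	\quad\text{for} \ 0 \le r \le T .
\end{equation}

\emph{Step 1: An upper bound along the rays.} Let $0 \le r < T$, $t := r/T$ and $\gamma := (2d+1)/(d+1) < 2$. We claim that
\begin{equation}
\label{eq:xi}
	\min\{u(r\theta),1\} \ \le \ 3s\xi ,
	\quad\text{where} \ \ \xi := (1-t)^{-\gamma} (1+r) e^{p^- r/2} \ \ge \ 1
\end{equation}
and $p^- := \max(-p,0)$. We may assume that $s\xi \le 1$. Since $\ph(r\theta) \le t\ph(T\theta) + (1-t)(\ph(0) + s)$, concavity gives
\[
	\ph \bigl( r\theta + (1-t)v \bigr) - \ph(r\theta) \ \ge \ (1-t) \bigl( \ph(v) - \ph(0) - s \bigr) .
\]
As $\ph$ is $s$-flat on $\lambda B$, it is therefore $s$-flat on $r\theta + (1-t)\lambda B/2$. With constants depending on $\Gamma$ and $\lambda$, the box $\beta_r := \bigl( r\theta, (1-t)\lambda B/2, \fh(r\theta) \bigr)$ satisfies
\[
	|\beta_r| \ \ge \ c (1-t)^d e^{-p^- r} |\beta| , \qquad
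	1 + \dist(\beta,\beta_r) \ \le \ C (1+r)(1-t)^{-1/2} .
\]
Since $\kappa \ge 2$ and $\gamma\kappa \ge d + 1/2$, \eqref{eq:strength} yields $S(\beta_r) \ge c\xi^{-\kappa}S(\beta)$. By \eqref{eq:omega}, $S(\beta_r)\omega(s\xi) \ge cS(\beta)\omega(\delta) \ge C_1$ for large $C_2$. Now \eqref{eq:xi} follows from Proposition~\ref{prop:over}~(b).

Let $r_0 := \min\{T/4, L/2\}$. At $r = 2r_0$ we have $\xi \le 4(1+L)e^L$, so $u(2r_0\theta) \le \delta/4$ if $\lambda$ is small. On the segment $[0,T\theta]$, the function $u + \Delta = \psi - \varphi$ is convex. It is at most $-\delta + s$ at $0$ and at most $\delta/4 + s$ at $2r_0\theta$. With $\sigma := \varphi(r_0\theta) - (\varphi(0) + \varphi(2r_0\theta))/2$ we conclude that
\begin{equation}
\label{eq:negative}
	u(r\theta) \le -\delta/4 \ \ \text{for} \ 0 \le r \le r_0 ,
	\qquad
	u(r_0\theta) \le -\delta/4 - \sigma .
\end{equation}

\emph{Step 2: Long rays.} Suppose that $T \ge 2L$ and $\varphi(L\theta) \ge \varphi(0) - \Gamma - 2$ for some $\theta$. Then $r_0 = L/2$. By \eqref{eq:negative}, Proposition~\ref{prop:segment} with $z = L\theta$ provides a deficient pair with $\delta' \ge \delta/4$. By \eqref{eq:omega} and the choice of $L$, it has the required properties.

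\emph{Step 3: A long ray exists.} Suppose that there is no $\theta$ as in Step~2. If $T \ge 2L$, then $\varphi(L\theta) < \varphi(0) - \Gamma - 2$, and \eqref{eq:ray} gives $\ph(0) + pL \le \varphi(L\theta) + 1 < \ph(0) - 1$. Thus
\begin{equation}
\label{eq:decay}
	T \ge 2L \quad\text{implies}\quad
	p < -1/L \ \ \text{and} \ \ \varphi(r\theta) \le \varphi(0) - r/L \ \ \text{for} \ r \ge L .
\end{equation}

We compare $P\Delta$ and $\Ph\Delta$ ray by ray, suppressing the argument $r\theta$. In the next two displays, $c$ and $C$ depend on $d$ and $L$ but not on $\lambda$. By \eqref{eq:ray} and \eqref{eq:negative},
\[
	\int_0^{r_0} \Delta (f - \fh) \, r^{d-1} \, \d r \ \ge \ c \delta \fh(0) J ,
	\quad\text{where} \ J := \int_0^{r_0} \Delta \, r^{d-1} \, \d r \ \ge \ \Delta(r_0\theta) r_0^d/d .
\]
On $[r_0,T)$ we have $\fh - f \le \fh \min(u,1)$, and $\Delta \le 2\Delta(r_0\theta)(1 - r/T)$ by convexity. So \eqref{eq:ray} and \eqref{eq:xi} give
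\begin{multline*}
	\int_{r_0}^T \Delta (\fh - f) \, r^{d-1} \, \d r \\
	\le \ C s \fh(0) \Delta(r_0\theta) \int_0^T (1 - r/T)^{1-\gamma} (1+r) e^{pr + p^- r/2} r^{d-1} \, \d r \
	\le \ C \lambda\delta \fh(0) J .
\end{multline*}
Here we used that the last integral is at most $Cr_0^d$. For $T < 2L$ this holds since $1 - \gamma > -1$ and $T = 4r_0$. For $T \ge 2L$ we have $r_0 \ge 1$ and $pr + p^- r/2 \le -r/(2L)$, and one splits the integral at $T/2$. We fix $\lambda$ so small that $C\lambda \le c/2$. From now on, constants may depend on $A$ and $\Gamma$.

Let $\hat{\ell}$ be a tangent of $\ph$ at $0$. The concave function $\ph + \Delta - \hat{\ell}$ equals $s$ at $0$ and is at least $-2s$ on $\lambda B$. Hence $\Delta \ge s/2$ on $\lambda B/6$. This implies $r_0 \ge \lambda/24$ and $J \ge c\delta$ for every $\theta$. Integration in polar coordinates with respect to $\|\cdot\|$, the bound $\fh(0) \ge e^{-\Gamma}f(0)$ and \eqref{eq:char} yield
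\begin{equation}
\label{eq:gain}
	(P - \Pe)\Delta \ \ge \ (P - \Ph)\Delta \ \ge \ c \delta^2 |\beta| .
\end{equation}

On the other hand, $\Delta$ is the difference of the concave functions $\psi - \hat{\ell}$ and $\psi - \Delta - \hat{\ell}$. Since $\ph \le \hat{\ell}$ and $\ph(\theta) \ge \hat{\ell}(\theta) - 2\delta$, the slope of $\psi - \hat{\ell}$ along each ray lies in $[-3\delta,0]$. So both functions are bounded in modulus by $3\delta(1 + \|\cdot\|)$. By (F1) and \eqref{eq:decay}, $f \le f(0)\exp(2L + 2 - \|\cdot\|/L)$ on $\{\Delta \ne 0\}$. Thus $\Delta/(3L\delta)$ is a test function for $(0, LB, e^{2L+2}f(0))$. For large $C_2$, Proposition~\ref{prop:event} with $\eta$ a small multiple of $\delta$ contradicts \eqref{eq:gain}.
\end{proof}

The second proposition assumes nothing about the shape of $\ph$. It covers the possibility that $\fh$ drops abruptly where $f$ does not.

\begin{Proposition}
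\label{prop:cliff}
For $A \ge 1$ there are constants $\Gamma_0 \ge 1$ and $C_3$, depending on $d$ and $A$, with the following property. Let $\varphi$ be $1$-flat on $x + B$ and $\beta = (x,B,f(x))$. If $u(x) \le -\Gamma_0$ and $S(\beta) \ge C_3$, then there is a deficient pair $(\beta',1)$ with $|\beta'| \ge A|\beta|$ and $\dist(\beta,\beta') \le C_3$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cliff}]
Constants may depend on $A$ in this proof, and $C_3$ is chosen last. After translating and rescaling $\R^d$, we have $x = 0$ and $\varphi(0) = 0$. Let $\|\cdot\| := \|\cdot\|_B$. By (F3), $\varphi$ is $1$-flat on $y + B/4$ for all $y \in B/2$. If $L = L(d,A) \ge 2$ is large enough, Proposition~\ref{prop:segment} provides the required pair unless
\begin{equation}
\label{eq:midpoints}
	u \Bigl( \frac{y+z}{2} \Bigr) > -1
	\quad\text{whenever} \ y \in B/2, \ L \le \|z - y\| \le 2L, \ \varphi(z) \ge -3 .
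\end{equation}
So it suffices to show that \eqref{eq:midpoints} implies $\Gamma := -\ph(0) \le C$. We may assume that $\Gamma > 3$.

By \eqref{eq:half} and \eqref{eq:counts}, every closed halfspace which meets $B/2$ contains an observation. Thus $B/2 \subset \Cn$ and $\Gamma < \infty$. Let $H \ni 0$ be a closed halfspace on which $\ph \le -\Gamma$.

\emph{Case 1: $\varphi(z) < -1$ whenever $\|z\| = L+1$.} Then $f \le E_{\beta''}$ everywhere, where $\beta'' := (0,(L+1)B,e^{L+2})$. Hence $c \le |B| \le e$ and $P\|\cdot\| \le C$, and $\Pe(H) \ge c$ by \eqref{eq:counts}. The concave function $-\|\cdot\|/(L+1)$ is a test function for $\beta''$. So \eqref{eq:char} and Proposition~\ref{prop:event} give $\Ph\|\cdot\| \le \Pe\|\cdot\| \le C$. By Markov's inequality, a maximizer $y_*$ of $\ph$ satisfies $\ph(y_*) \ge -C$. Now we apply \eqref{eq:char} to $\Delta := \ph(y_*) - \ph \ge 0$ and use $\Delta \le 2e^{\Delta/2}$:
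\[
	\Pe(H) (\Gamma - C) \ \le \ \Ph\Delta \
	\le \ 2 \int \sqrt{\fh(y)\fh(y_*)} \, \d y \
	\le \ 2 \int \fh \Bigl( \frac{y + y_*}{2} \Bigr) \d y \ = \ 2^{d+1} .
\]
Thus $\Gamma \le C$.

\emph{Case 2: $\varphi(2x_1) \ge -1$ for some $x_1$ with $\|2x_1\| = L+1$.} By \eqref{eq:midpoints},
\begin{equation}
\label{eq:good}
	\ph \ \ge \ -2 \quad\text{on} \ x_1 + B/4 .
\end{equation}
On $x_1 + B/8$ we have $\ph \ge \ph(x_1)/2 - 1$, while a tangent of $\varphi$ at $0$ is at most $L$ there. Proposition~\ref{prop:over}~(a) with the box $(x_1,B/8,1)$ and $\delta = 1$ shows that $\ph(x_1) \le 2L + 4$. Together with \eqref{eq:good} and concavity, this gives
\begin{equation}
\label{eq:growth}
	\ph \ \le \ C(1 + \|\cdot\|) \quad\text{on} \ \R^d .
\end{equation}

Let $x_2 := -x_1/(4\|x_1\|)$, an interior point of $\Cn$. Since $0$ lies between $x_1$ and $x_2$ and $\ph(x_1) > \ph(0)$, we have $\ph(x_2) \le -\Gamma < -3$. Apply Proposition~\ref{prop:lift} at $x_2$ with $s := -3 - \ph(x_2)$. With $L' := 4L^2$ we claim that
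\begin{equation}
\label{eq:confined}
	T(\theta) < 2L' \quad\text{or}\quad p(\theta) < -1/L' \qquad\text{for every unit vector} \ \theta .
\end{equation}

Suppose that this fails for some $\theta$. Let $t := L'/T \le 1/2$ and
\[
	w \ := \ (1-t)x_1 + t(x_2 + T\theta) \ = \ x_2 + (1-t)(x_1 - x_2) + L'\theta .
\]
By \eqref{eq:good} and concavity, $\ph \ge -2(1-t) + t(pT - 3) \ge pL' - 3 \ge -4$ on $w + B/8$. This forces $\varphi(w) \ge pL' - 4$. Otherwise, by \eqref{eq:half}, a tangent $\ell$ of $\varphi$ at $w$ would satisfy $\ph > \ell + 1$ on a set $w' + B/16 \subset w + B/8$, contrary to Proposition~\ref{prop:over}~(a) for the box $(w',B/16,e^{-4})$.

With $\alpha := L/L' = 1/(4L)$ we can write
\[
	x_2 + L\theta \ = \ \alpha w + (1-\alpha)v ,
	\qquad v := x_2 - \frac{\alpha(1-t)}{1-\alpha}(x_1 - x_2) ,
\]
and $v \in B$ because $\|x_1 - x_2\| \le L$. Hence $\varphi(x_2 + L\theta) \ge pL - 2 \ge -3$. At the midpoint $x_2 + L\theta/2$ we obtain $\varphi \ge (pL - 3)/2$ and $\ph \le \psi = pL/2 - 3$. This contradicts \eqref{eq:midpoints} and proves \eqref{eq:confined}.

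On each segment $[x_2, x_2 + T\theta]$, the function $\ph + \Delta$ is affine with slope $p$ and end values $-3$ and $\ph(x_2 + T\theta)$. By \eqref{eq:growth} and \eqref{eq:confined}, it is at most $C - \|\cdot - x_2\|/L'$ there. Therefore
\[
	\Ph\Delta \ \le \ \int_{\{\Delta > 0\}} \exp(\ph + \Delta) \ \le \ C|B| .
\]
On the other hand, $\ph + \Delta \ge -3$ on the convex hull of $x_2$ and $x_1 + B/4$, which contains $cB$ for some $c \le 1/2$. So $\Delta \ge \Gamma - 3$ on $H \cap cB$, and \eqref{eq:counts} gives $\Pe\Delta \ge c(\Gamma - 3)|B|$. By \eqref{eq:char}, $\Gamma \le C$.
\end{proof}

\section{Proofs of the main results}
\label{sec:Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We first show that there is a constant $C_4 = C_4(d)$ such that on $\EE$,
\begin{equation}
\label{eq:none}
	\text{no deficient pair} \ (\beta,\delta) \ \text{satisfies} \ S(\beta)\omega(\delta) \ge C_4 .
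\end{equation}
Let $A_0 := 2e4^d$, let $\Gamma_0$ be given by Proposition~\ref{prop:cliff} for $A = A_0$, and put $\Gamma := A_0\Gamma_0$. Consider a deficient pair $(\beta,\delta)$ with $\beta = (x,B,f(x))$ and $S(\beta)\omega(\delta) \ge C_5$, where $C_5$ is large. We construct a deficient pair of at least twice the weight, whose box is within distance $C_5$ of $\beta$.

Suppose first that $u \ge -\Gamma\delta$ on $x + B/2$. Since $u(x) \le 0$,
\[
	\ph(x+v) - \ph(x) \ \ge \ \varphi(x+v) - \varphi(x) - \Gamma\delta
	\quad\text{for} \ v \in B/2 .
\]
By (F2), $\ph$ is $\delta$-flat on $x + B/(2\Gamma+2)$. Proposition~\ref{prop:flat}, applied to this smaller body with $A = 2(2\Gamma+2)^d$, gives the new pair.

Otherwise, $u(y) < -\Gamma\delta$ for some $y \in x + B/2$. By (F3), $\varphi$ is $\delta$-flat on $y + B/4$, and $\beta' := (y,B/4,f(y))$ has mass at least $2|\beta|/A_0$. If $A_0\delta \le 1$, then $(\beta',A_0\delta)$ is deficient, and its weight is large enough by \eqref{eq:omega}. If $A_0\delta > 1$, then $u(y) < -\Gamma_0$, and Proposition~\ref{prop:cliff} applied to $\beta'$ gives the new pair.

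We iterate this construction. By \eqref{eq:strength}, the product $S(\beta)\omega(\delta)$ is multiplied by at least $2^j/(1 + jC_5) \ge 1/(1 + C_5)$ in the first $j$ steps. If it starts at $C_4 := C_5(1 + C_5)$ or above, the construction never stops, and the weights tend to infinity. This is impossible, since $|\beta| \le eP(x+B) \le e$ for any deficient pair. So \eqref{eq:none} holds.

To prove part~(a), let $B := M_\eps(x)$, $\beta_0 := (x,B,f(x))$ and $\tau := n m_\eps(x)\omega(\eps)/C_6$ with a large constant $C_6$. Then $S(\beta_0)\omega(\eps) = C_6$. We may assume that $\tau \ge 1$, and it suffices to show that $|u| \le \eps$ on $x + B/2$ whenever $\EE$ occurs.

Let $\delta := \eps/5$. For $y \in x + 3B/4$, the function $\varphi$ is $\delta$-flat on $y + B/40$ by (F3) and (F2), and $(y,B/40,f(y))$ has bounded distance from $\beta_0$. By \eqref{eq:none}, $u > -\delta$ on $x + 3B/4$. Now suppose that $u(y) > 5\delta$ for some $y \in x + B/2$, and let $\ell$ be a tangent of $\varphi$ at $y$. The concave function $\ph - \ell$ is at least $-3\delta$ on $y + B/40$, so it exceeds $\delta$ on $y + B/80$. This contradicts Proposition~\ref{prop:over}~(a) for the box $(y,B/80,f(x)/e)$.

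Finally, $M_\eps(x) \supset \eps M_1(x)$ by (F2), so $m_\eps(x) \ge c\eps^d D(x)$ by Proposition~\ref{prop:box}~(c). In part~(b), sufficiency follows from part~(a) and necessity from \eqref{eq:outside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By Proposition~\ref{prop:cover}~(a,b), the layer $\{2^j b \le D \le 2^{j+1}b\}$ is covered by at most $C^{j+1}N(b)$ sets $x + M_1(x)/2$ with $D(x) \ge 2^j b$. Each of them is covered by $C\eps^{-d}$ sets $y + \eps M_1(x)/8$ with $y \in x + M_1(x)/2$. By (F3) and (F2), $M_\eps(y) \supset \eps M_1(x)/4$, so $m_\eps(y) \ge c\eps^d 2^j b$. With $t := nb\eps^d\omega(\eps)$, Theorem~\ref{thm:local} bounds the probability in part~(a) by
\[
	N(b)\eps^{-d} \sum_{j \ge 0} C^{j+1} \exp(-c2^j t) .
\]
This proves part~(a) if $t$ exceeds a suitable constant, and otherwise the claim is trivial.

As to part~(b), (i) implies (ii) by part~(a). For $Q$ as in (iii) we have $|D_Q - D| \le b_n$. Hence $Q(D_Q \le b_n) \le P(D \le 2b_n) + b_n \le Cb_nN(b_n)$ by Proposition~\ref{prop:cover}~(a). So (i) also implies (iii), with $\tilde{f}_n = \fh$.

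Now suppose that (i) fails. We pass to a subsequence along which $nb_n \le A\log N(b_n)$ for a constant $A$, and $nb_n$ is either bounded or tends to infinity. Let $b := 4b_n$ and $N := N(b) \ge N(b_n)/4$, so $nb \le 4A\log(4N)$. By Proposition~\ref{prop:cover}~(c), there are a constant $\alpha = \alpha(d) > 0$ and halfspaces $H_1,\ldots,H_k$ with
\[
	k \ge cN^{1/2} , \qquad P(H_i) = b , \qquad P(H_i \cap H_j) \le N^{-\alpha}b \ \ \text{for} \ i \ne j .
\]
Let $x_i$ be the mean of $P(\cdot \,|\, H_i)$, and write $H_i = \{h_i \ge 0\}$ with $h_i$ affine and $h_i(x_i) = 1$. Then $Ph_i^+ = b$. Moreover, $P(h_i^+)^2 \le 2b$, because a log-concave distribution on $[0,\infty)$ is dominated in convex order by the exponential distribution with the same mean; see \citet[Section~3.4]{RD}.

Fix $\zeta \in (0,1/10]$ with $64A\zeta^2 \le 1$, and let $Q_i$ have the log-concave density
\[
	q_i \ := \ \frac{(1 - g_i) f}{1 - Pg_i} , \qquad g_i := 1 - \exp(-\zeta h_i^+) .
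\]
Note that $Pg_i \le \zeta b < b_n$. So $Q_i$ is within total variation distance $b_n$ of $P$, and $q_i(x_i)/f(x_i) \to e^{-\zeta}$ uniformly in $i$. By Gr\"unbaum's inequality, a halfspace containing the mean of a log-concave distribution has probability at least $1/e$ \citep[Lemma~5.12]{LV}. Hence
\[
	b_n \le b/e \le D(x_i) \le b , \qquad D_{Q_i}(x_i) \ge b/e - \zeta b \ge b_n .
\]

We have $\int q_iq_j/f \le 1 + 4P(g_ig_j)$. Thus the likelihood ratio of the mixture $k^{-1}\sum_i Q_i^{\otimes n}$ with respect to $P^{\otimes n}$ has second moment at most
\[
	k^{-2} \sum_{i,j} \exp \bigl( 4nP(g_ig_j) \bigr) \
	\le \ \exp(4nbN^{-\alpha}) + k^{-1}\exp(8\zeta^2 nb) ,
\]
and this is bounded by our choice of $\zeta$. By the Cauchy--Schwarz inequality, events with vanishing probability under $P^{\otimes n}$ have vanishing probability under the mixture.

Let $\tilde{f}_n$ be any estimators such that $\sup_{\{D \ge b_n\}} |\tilde{f}_n/f - 1| \pto 0$ under $P^{\otimes n}$. Then the same holds under the mixture, and hence under $Q_i^{\otimes n}$ for suitable $i = i(n)$. Consequently, $\tilde{f}_n(x_i)/q_i(x_i) \pto e^\zeta$ under $Q_i^{\otimes n}$. This rules out (iii). If $nb_n \to \infty$, it also rules out (ii), by Theorem~\ref{thm:local}~(a) applied to $Q_i$. If $nb_n$ is bounded, (ii) fails by \eqref{eq:outside} with $x = x_1$.
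\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
Write $G := G_n$, $\pi := P(G)$ and $\hat{\pi} := \Ph(G)$. Since $D \ge \pi D_{P(\cdot|G)}$, it follows from \eqref{eq:wet}, Fubini's theorem and Theorem~\ref{thm:local} that for fixed $\eta > 0$,
\[
	\frac{1}{\pi} \Ex \int_G (f - \fh)^+ \
	\le \ W(\eta) + \sup_{y : D(y) \ge \eta\pi} \Ex \Bigl( 1 - \frac{\fh(y)}{f(y)} \Bigr)^+ \
	= \ W(\eta) + o(1) .
\]
Hence $\int_G (f - \fh)^+ = \op(\pi)$. As $\int_G |\fh - f| = \hat{\pi} - \pi + 2\int_G (f - \fh)^+$, it remains to show that $\hat{\pi} \le (1 + \op(1))\pi$.

Let $\beta_0 := \beta(f1_G)$, $\tau := \sqrt{n\pi}$ and $q := \fh 1_G$. With probability tending to one, $\EE$ occurs and $\int_G \min(f,\fh) \ge \pi/2$, and we assume both. Then a box of mass at least $c\pi$ lies under both $f1_G$ and $q$. By Proposition~\ref{prop:box}~(b), $\dist(\beta(q),\beta_0) \le C\log(2e\hat{\pi}/\pi)$, so $S(\beta(q)) \ge c\sqrt{n\pi}$ by \eqref{eq:strength}.

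Fix $\eta, \delta \in (0,1)$, and let $y$ have depth greater than $\eta$ with respect to the density $q/\hat{\pi}$. By Proposition~\ref{prop:box}~(c) for this density and by (F2), $\log q$ is $\delta$-flat on a set $y + B \subset G$ with $\fh(y)|B| \ge c\delta^d\eta\hat{\pi}$. The box $(y,B,\fh(y)/e)$ lies under $q$. So $(y,B,\fh(y))$ is within distance $C_{\eta,\delta}$ of $\beta(q)$, and its strength is at least $c_{\eta,\delta}\sqrt{n\pi}$. For large $n$, Proposition~\ref{prop:over}~(b) gives $\fh(y) \le e^{3\delta}f(y)$ for all these $y$. Integrating over them, we obtain
\[
	(1 - W(\eta))\hat{\pi} \ \le \ e^{3\delta}\pi .
\]
Since $\eta$ and $\delta$ are arbitrary, this proves the convergence.

If $G_n$ is a halfspace, then $\Ph(G_n) = 0$ with probability at least $(1 - P(G_n))^n$. This shows that $nP(G_n) \to \infty$ is necessary.
\end{proof}

\end{document}
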